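\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Expansion of Random Graphs:\\
A Short Proof via the Characteristic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of two known theorems on random expanders.
The first is Friedman's: for fixed $d\ge3$ and $\varepsilon>0$, the non-trivial
eigenvalues of a uniformly random $d$-regular simple graph are asymptotically
almost surely smaller than $2\sqrt{d-1}+\varepsilon$ in absolute value. The
second, due to Bordenave and Collins, gives the bound $\rho+\varepsilon$ for
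the new eigenvalues of a random covering of a fixed finite connected graph,
where $\rho$ is the spectral radius of the universal cover. These contain
Puder's bounds $2\sqrt{d-1}+1$, $\rho+0.84$ (regular base graph) and
$\sqrt3\rho+\varepsilon$ (arbitrary base graph).

The proof estimates the second moment of the characteristic polynomial.
Switching two edges cancels the terms far from the diagonal, and the matching
polynomial controls the rest. Jensen's formula then reduces the problem to
counting walks of length at most $\sqrt{\log n}$. There is no conditioning on
the absence of tangles, no polynomial approximation, and no use of contiguity.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Random $d$-regular graphs}

For a $d$-regular graph $\Gamma$ with adjacency eigenvalues
$d=\lambda_1\ge\dots\ge\lambda_n$, put
$\lambda(\Gamma)=\max\{\lambda_2,-\lambda_n\}$. Alon's conjecture \cite{Alo86},
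in its two-sided form, says that for most $\Gamma$ this number hardly exceeds
$2\sqrt{d-1}$. Broder and Shamir \cite{BS87} obtained a bound of order
$d^{3/4}$ from a simple count of closed walks. Friedman \cite{Fri08} proved the
conjecture by a far more delicate count. Below, a.a.s.\ means with probability
tending to $1$ as $n\to\infty$.

\begin{thm}[Friedman]\label{thm:regular}
Fix $d\ge3$ and $\varepsilon>0$. If $\Gamma$ is uniformly distributed among the
simple $d$-regular graphs on the vertex set $[n]$, with $dn$ even, then a.a.s.
\[
\lambda(\Gamma)<2\sqrt{d-1}+\varepsilon .
\]
\end{thm}

Puder \cite[Thm.~1.1]{Pud15} derived the case $\varepsilon=1$ from the theory
of word measures on symmetric groups. Later proofs of the full statement
include those of Bordenave \cite{Bor20} and of Chen, Garza-Vargas, Tropp and
van Handel \cite{CGTV24}. Much finer information is now available from the work
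of Huang, McKenzie and Yau \cite{HMY24}.

\subsection*{Random coverings of a fixed base graph}

Let $\Omega$ be a finite connected graph with at least one edge. Loops and
multiple edges are allowed. A \emph{random $n$-covering} $\Gamma$ of $\Omega$
has $n$ vertices above each vertex of $\Omega$, and above each edge of $\Omega$
the two fibers are joined by an independent uniform bijection. We consider the
adjacency operator $A$ and the Markov operator $M$ of the simple random walk.
For either one, the spectrum of $\Gamma$ contains that of $\Omega$ as a
multiset. The remaining eigenvalues are called \emph{new}, and their largest
absolute value is denoted $\lambda_A(\Gamma)$ or $\lambda_M(\Gamma)$. Let
$\rho_A(\Omega)$ and $\rho_M(\Omega)$ be the spectral radii of the two
operators on the universal covering tree.

\begin{thm}[Bordenave--Collins]\label{thm:covering}
Fix $\Omega$ as above and $\varepsilon>0$. A random $n$-covering $\Gamma$ of
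$\Omega$ a.a.s.\ satisfies
\[
\lambda_A(\Gamma)<\rho_A(\Omega)+\varepsilon
\qquad\text{and}\qquad
\lambda_M(\Gamma)<\rho_M(\Omega)+\varepsilon .
\]
\end{thm}

The adjacency version was conjectured in \cite{Fri03}. Puder proved the bound
$\sqrt3\rho+\varepsilon$ for both operators, and $\rho_A+0.84$ when $\Omega$ is
$d$-regular with $d\ge3$ \cite[Thms.~1.4, 1.5]{Pud15}. The sharp bound was
obtained for regular $\Omega$ in \cite{FK14,Bor20} and in general in
\cite{BC19}. Further proofs appear in \cite{CGTV24,Par27}.

We prove Theorems \ref{thm:regular} and \ref{thm:covering}, and with them the
three main theorems of \cite{Pud15}, by a single argument. The only results we
quote are two classical facts needed in the last lines of the proof of Theorem
\ref{thm:regular}: the spectral radius of the regular tree, and the probability
that the configuration model is simple.

\subsection*{Comparison with earlier proofs}

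The simplest earlier proof known to us is the polynomial method of
\cite{CGTV24}. It writes expected traces as rational functions of $1/n$ of
controlled degree, and applies the Markov brothers' inequality together with a
discrete version of it. It then passes to smooth test functions by Chebyshev
expansions, and locates the support of a Schwartz distribution through a
first-order count of closed walks. To reach uniform simple graphs it appeals to
contiguity theorems. Of these ingredients we keep only the first-order count,
which goes back to \cite{BS87,Fri03}, and we need only an upper bound in it.
The rest is replaced by Jensen's formula and a second moment estimate, whose
main step is a sign-reversing involution. Uniform graphs of odd and even degree
are treated directly. The polynomial method does prove more than we do: it
gives strong convergence of random permutations and polynomial error rates.

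Several ideas used here come from elsewhere. Bordenave, Chafa\"i and
Garc\'ia-Zelada \cite{BCG22} excluded outliers of non-Hermitian matrices
through the second moment of the characteristic polynomial. Coste, Lambert and
Zhu \cite{CLZ22} did so for regular \emph{directed} graphs, and their Lemma
4.3, in which a transposition cancels products of minors, is a directed
precursor of our Lemma \ref{lem:switch}. The closest work is that of Mohanty
and Rajaraman \cite{MR25}. They apply Jensen's formula to a non-backtracking
determinant, and for random regular graphs they recover Friedman's bound up to
a constant factor. The facts on matching polynomials in Section
\ref{sub:matching} are classical \cite{Har62,HL72,God81,GG81}. They were used
with the \emph{first} moment of the characteristic polynomial to construct
one-sided Ramanujan coverings \cite{MSS15,HPS18}. Trigonometric weights in
Jensen's formula are familiar from sum rules \cite{KS03}. What we believe to be
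new is Proposition \ref{prop:second}, which holds at every radius larger than
$\rho$, and its combination with the count of short walks.

\section{Overview of the Proof}\label{sec:overview}

We regard a graph as a set of vertices, a set of half-edges attached to them,
and a perfect matching of the half-edges. A directed edge is identified with
its initial half-edge. Each edge $e$ has a weight $a_e>0$, and the weight
$a(\cdot)$ of a walk or of a set of edges is the product of the weights in it.
The entry $A_\Gamma(u,v)$ is the sum of the weights of the directed edges from
$u$ to $v$, so a loop is counted twice.

Let $V$ and $H$ be the sets of vertices and half-edges of $\Omega$. The random
graph $\Gamma$ has vertices $V\times[n]$ and half-edges $H\times[n]$. If $h$ is
attached to $v$, then $(h,i)$ is attached to $(v,i)$. It has \emph{type} $h$
and the weight of $h$. We treat two models together.
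\begin{itemize}
\item In the \emph{covering model}, $\Omega$ is a finite connected graph with
at least one edge and with arbitrary positive weights. The matching is uniform
among those which pair type $h$ with type $h'$ for every edge $\{h,h'\}$ of
$\Omega$. We let $T$ be the weighted universal cover of $\Omega$.
\item In the \emph{configuration model}, $\Omega$ stands for one vertex with
$d\ge3$ half-edges of weight $1$, and $dn$ is even. The matching is uniform
among all perfect matchings. We let $T$ be the $d$-regular tree, and $A_\Omega$
the $1\times1$ matrix $(d)$.
\end{itemize}
In both models $A_\Gamma$ acts as $A_\Omega$ on the functions which are
constant on fibers. Let $\lambda$ be the largest absolute value of the other
eigenvalues of $A_\Gamma$, and let $\rho=\|A_T\|$. \emph{Throughout, we fix
$r>\rho$ and assume $n\ge2$.} The letter $C$ denotes constants which depend
only on $r$ and on the weighted base $\Omega$, and may change from line to
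line.

\begin{thm}\label{thm:moment}
In both models, for all large $n$ and all even $t$ with
$2\le t\le\sqrt{\log n}$,
\[
\E\big[\lambda^t\big]\le C\,t\log n\cdot r^t .
\]
\end{thm}

The usual trace method has a factor $n$ in place of $t\log n$, which is why it
requires long walks. The proof has three steps.

\subsection*{Step I: Jensen's formula}

Let $\tau_j=\sum_{v\in V}A_T^{\,j}(\tilde v,\tilde v)\le|V|\rho^j$, where
$\tilde v$ is a vertex of $T$ above $v$. For $|z|>\rho$ define
\[
B(z)=z^{|V|}\exp\Big(-\sum_{j\ge1}\frac{\tau_j}{jz^j}\Big),
\qquad
R(z)=\frac{\det(z-A_\Gamma)}{B(z)^n}.
\]
Thus $R$ compares the characteristic polynomial with the value suggested by the
tree. Let $\nu_t$ be the probability measure
$(1+\cos t\theta)\frac{d\theta}{2\pi}$ on the circle $z=re^{i\theta}$. The
following inequality removes the large term $n\tau_t$ from the trace bound.

\begin{claim}\label{claim:jensen}
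For every $\Gamma$ and every even $t\ge2$,
\[
\lambda^t\le\big(\tr A_\Gamma^{\,t}-\tr A_\Omega^{\,t}-n\tau_t\big)
+r^t\Big(|V|+1+t\int\log|R|^2\,d\nu_t\Big).
\]
\end{claim}

\begin{proof}
For $y\in[-1,1]$, the Fourier series of $\log|1-ye^{\pm i\theta}|$ is
$-\sum_{j\ge1}y^j\cos(j\theta)/j$. Hence for real $x$,
\[
2t\int\log\Big|1-\frac xz\Big|\,d\nu_t=
\begin{cases}
-(x/r)^t & |x|\le r,\\
2t\log(|x|/r)-(r/x)^t & |x|>r.
\end{cases}
\]
In both cases this is at least $-\min\{1,(x/r)^t\}$. If $x_i$ are the
eigenvalues of $A_\Gamma$, then
$R(z)=\prod_i(1-x_i/z)\cdot\exp\big(n\sum_j\tau_j/(jz^j)\big)$, and so
\[
t\int\log|R|^2\,d\nu_t\ \ge\ \frac{n\tau_t}{r^t}-\sum_i\min\{1,(x_i/r)^t\}.
\]
Bound the minimum by $1$ for the $|V|$ eigenvalues of $A_\Omega$ and for one
new eigenvalue of absolute value $\lambda$, and by $(x_i/r)^t$ for all others.
The sum is then at most
$|V|+1+(\tr A_\Gamma^{\,t}-\tr A_\Omega^{\,t}-\lambda^t)/r^t$.
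\end{proof}

\subsection*{Step II: The second moment}

\begin{prop}\label{prop:second}
In both models, $\E|R(z)|^2\le n^C$ for every $z$ with $|z|=r$.
\end{prop}

This is the main step. It may help to see why rare dense subgraphs (tangles),
which spoil high traces \cite[\S6.4]{Pud15}, should do no harm here. An
outlying eigenvalue contributes a term exponential in $t$ to
$\tr(A_\Gamma/r)^t$, but only a bounded factor to the determinant.

\subsection*{Step III: Short closed walks}

\begin{prop}\label{prop:walks}
In both models, for all large $n$ and $1\le t\le\sqrt{\log n}$,
\[
\E\tr A_\Gamma^{\,t}\le n\tau_t+\tr A_\Omega^{\,t}+C\,t\log n\cdot r^t .
\]
\end{prop}

After the preliminaries of Section \ref{sec:prelim}, the two propositions are
proved in Sections \ref{sec:second} and \ref{sec:walks}. Section
\ref{sec:complete} deduces the theorems.

\section{Preliminaries: Paths and Matching Polynomials}\label{sec:prelim}

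\subsection{Paths}

A \emph{path} is a non-backtracking walk, possibly of length zero. It is
\emph{simple} if it repeats no vertex. A \emph{cycle} is a closed path of
positive length whose vertices are distinct apart from its two ends. So a cycle
has a root and an orientation, and it may be a loop or a pair of parallel
edges.

Every walk reduces to a unique path by erasing backtracks. Let $W_j(P)$ be the
total weight of the walks of length $j$ which reduce to $P$. The paths starting
at a vertex $v$ of $\Gamma$ are the vertices of a copy of $T$, rooted at the
trivial path $v$, and $W_j(P)=A_T^{\,j}(v,P)\le\rho^j$. This number depends
only on the projection of $P$ to $\Omega$ in the covering model, and only on
the length of $P$ in the configuration model. Its sum over the trivial paths of
$\Gamma$ is $n\tau_j$. Put
\[
\gamma(P)=\sum_{j\ge0}\frac{W_j(P)}{r^j},\qquad
\kappa=\frac1{1-\rho/r},\qquad
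X=\sum_{c\text{ a cycle of }\Gamma}\gamma(c)^2 .
\]
The random variable $X$ measures how far $\Gamma$ is from being a forest.

\begin{claim}\label{claim:gamma}
We have $\gamma(P^{-1})=\gamma(P)$, and:
\begin{enumerate}
\item $\sum_P\gamma(P)^2\le\kappa^2$, summing over the paths which start at a
given vertex;
\item $\gamma(PQ)\le\gamma(P)\gamma(Q)$ whenever $PQ$ is a path;
\item $a_e\gamma(P)\le r\gamma(Pe)$ whenever $e$ is a directed edge and $Pe$ is
a path.
\end{enumerate}
\end{claim}

\begin{proof}
Symmetry follows by reversing walks. The numbers in (1) form a row of
$(1-A_T/r)^{-1}$, an operator of norm at most $\kappa$. For (2), cut a walk in
the tree from the root to $PQ$ at its first visit to $P$. For (3), append $e$
to a walk which reduces to $P$.
\end{proof}

\subsection{Matching polynomials}\label{sub:matching}

The matching polynomial of a weighted graph $G$ is
\[
\mu_G(z)=\sum_{L}(-1)^{|L|}a(L)^2z^{|V(G)|-2|L|},
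\]
where $L$ runs over the sets of vertex-disjoint non-loop edges. We write
$G\setminus P$ for $G$ with all vertices of $P$ deleted. Directly from the
definition,
\begin{equation}\label{eq:recursion}
\mu_G'=\sum_u\mu_{G\setminus u},\qquad\qquad
\mu_G=z\,\mu_{G\setminus u}-\sum_{e:\,u\to w,\ w\ne u}a_e^2\,
\mu_{G\setminus\{u,w\}}\quad\text{for each }u.
\end{equation}

\begin{lem}[Godsil \cite{God81}]\label{lem:godsil}
Let $G$ be an induced subgraph of $\Gamma$ and $v$ a vertex of $G$. Let
$A_{G,v}$ be the adjacency matrix of the subtree of $T$ formed by the simple
paths in $G$ which start at $v$. If $|z|>\rho$, then $\mu_G(z)\ne0$, and for
each such path $P$,
\[
a(P)\frac{\mu_{G\setminus P}(z)}{\mu_G(z)}
=\sum_{j\ge0}\frac{A_{G,v}^{\,j}(v,P)}{z^{j+1}} .
\]
In particular, for $|z|=r$ the absolute value of the left side is at most
$\gamma(P)/r$.
\end{lem}

\begin{proof}
Let $x(P)=a(P)\mu_{G\setminus P}(z)$. Apply the recursion
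\eqref{eq:recursion} at the last vertex of $P$, in the graph obtained from $G$
by deleting the earlier vertices of $P$. The result is the $P$-th coordinate of
the equation $(z-A_{G,v})x=\mu_G(z)\delta_v$. As $\|A_{G,v}\|\le\rho$, the
matrix $z-A_{G,v}$ is inverted by a geometric series. Finally,
$x(v)=\mu_{G\setminus v}(z)\ne0$ by induction on the number of vertices, so
$\mu_G(z)\ne0$.
\end{proof}

Call a set $F$ of directed edges of $\Gamma$ a \emph{term} if its tails are
distinct, its heads are distinct, and the tails and heads form the same set.
Then $F$ defines a permutation $\pi_F$ of that set, and the Leibniz formula
reads
\[
\det(z-A_\Gamma)=\sum_Fw(F),\qquad
w(F)=(-1)^{\#\text{cycles of }\pi_F}\,a(F)\,z^{n|V|-|F|}.
\]
A term uses each edge zero times, once, or twice (once in each direction). The
set $D(F)$ of edges used once is a union of vertex-disjoint cycles, each of
which can be oriented in two ways. The edges used twice form an arbitrary set
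of vertex-disjoint non-loop edges on the other vertices. Grouping the terms by
$D(F)$ gives the classical expansion
\begin{equation}\label{eq:expansion}
\det(z-A_\Gamma)=\sum_Df_D,\qquad
f_D=\sum_{F:\,D(F)=D}w(F)=(-2)^{k(D)}a(D)\,\mu_{\Gamma\setminus D}(z).
\end{equation}
Here $D$ runs over the edge sets of unions of vertex-disjoint cycles, the empty
set included, and $k(D)$ is the number of components of $D$.

\section{The Second Moment of the Characteristic Polynomial}\label{sec:second}

Fix $z$ with $|z|=r$. The three lemmas of this section give, in order, the
three inequalities
\[
\E|\det(z-A_\Gamma)|^2
\ \le\ n^C\,\E\sum_D|f_D|^2
\ \le\ n^C\,|B(z)|^{2n}\,\E\,e^{6X}
\ \le\ n^{C'}|B(z)|^{2n},
\]
and hence prove Proposition \ref{prop:second}.

\subsection{Switching two edges}

If the edges carried independent random signs, the summands of
\eqref{eq:expansion} would be orthogonal. The randomness of the graph has the
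same effect, up to a polynomial factor.

\begin{lem}\label{lem:switch}
With $K=4|H|$, we have
$\ \E|\det(z-A_\Gamma)|^2\le(n|H|)^K\,\E\sum_D|f_D|^2$.
\end{lem}

\begin{proof}
All graphs in the model are equally likely. So, up to normalization, the left
side is the sum of $w(F)\overline{w(F')}$ over all triples $(\Gamma,F,F')$ in
which $F$ and $F'$ are terms of $\Gamma$. We view $F$ and $F'$ as sets of
half-edges.

Call an edge \emph{odd} if it lies in $D(F)\triangle D(F')$. One of the two
terms contains exactly one half of an odd edge, which we call its \emph{leading
half}. The other term contains both halves or neither. Label the odd edge by
three data: the type of its leading half, which term uses it once, and whether
the other term uses it. There are $K$ possible labels.

We claim that the triples with more than $K$ odd edges cancel. In such a triple
two odd edges have the same label. Among these pairs of edges, take the one
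whose leading halves $h_1,h_2$ come first in a fixed ordering of the pairs of
half-edges. Let $g_1,g_2$ be their partners. Replace
\[
\{h_1,g_1\},\ \{h_2,g_2\}\qquad\text{by}\qquad\{h_1,g_2\},\ \{h_2,g_1\},
\]
and keep the same sets of half-edges $F$ and $F'$. The new graph belongs to the
model, since $h_1$ and $h_2$ have the same type.

In the term which uses the two edges once, two heads are exchanged. It remains
a term, and its permutation is multiplied by a transposition, so its value $w$
changes sign. The other term either avoids both edges, or has two disjoint
$2$-cycles replaced by two disjoint $2$-cycles on the same four vertices. It
too remains a term, and its value is unchanged. The new triple has the same
leading halves with the same labels, so repeating the operation restores the
old triple. We have a sign-reversing involution, and the claim follows.

The number of odd edges depends only on $D(F)$ and $D(F')$. Therefore
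\[
\E|\det(z-A_\Gamma)|^2=\E\sum_{|D\triangle D'|\le K}f_D\overline{f_{D'}} .
\]
Now use $|f_Df_{D'}|\le\frac12(|f_D|^2+|f_{D'}|^2)$. For a given $D$ there are
at most $(|E(\Gamma)|+1)^K\le(n|H|)^K$ choices of $D'$.
\end{proof}

\subsection{The diagonal terms}

\begin{lem}\label{lem:diagonal}
For every $\Gamma$, we have $\ \sum_D|f_D|^2\le e^{6X}|B(z)|^{2n}$.
\end{lem}

\begin{proof}
Let $c$ be a cycle in an induced subgraph $G$, and write $c=Pe$ with $P$
simple. By Lemma \ref{lem:godsil} and Claim \ref{claim:gamma}(3),
\[
\big|a(c)\,\mu_{G\setminus c}(z)/\mu_G(z)\big|\le a_e\gamma(P)/r\le\gamma(c).
\]
Root and orient the components of $D$ arbitrarily, and delete them one at a
time. This gives $|f_D|\le|\mu_\Gamma(z)|\prod2\gamma(c)$, with one factor for
each component. Hence
\[
\sum_D|f_D|^2\le|\mu_\Gamma(z)|^2\prod_{c\text{ a cycle of }\Gamma}
\big(1+4\gamma(c)^2\big)\le e^{4X}|\mu_\Gamma(z)|^2 .
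\]

It remains to show that $|\mu_\Gamma(z)|\le e^X|B(z)|^n$. Let
$m_j=\sum_vA_{\Gamma,v}^{\,j}(v,v)$. By \eqref{eq:recursion} and Lemma
\ref{lem:godsil}, $\mu_\Gamma'/\mu_\Gamma=\sum_{j\ge0}m_jz^{-j-1}$ throughout
$|z|>\rho$. Integrating, and comparing at infinity,
\begin{equation}\label{eq:ratio}
\frac{\mu_\Gamma(z)}{B(z)^n}
=\exp\Big(\sum_{j\ge1}\frac{n\tau_j-m_j}{jz^j}\Big).
\end{equation}
The difference $n\tau_j-m_j$ is the total weight of the walks of length $j$
which reduce to a trivial path, but have an initial segment whose reduction is
not simple. The shortest such segment reduces to $Sc$, with $S$ a simple path
and $c$ a cycle, and a still shorter one reduces to $S$. So the walk can be
written as $p_1p_2p_3$, where $p_1$ reduces to $S$ and $p_2$ to $c$. Then
$p_3p_1$ reduces to $c^{-1}$. The walk is determined by $p_2$, by $p_3p_1$, and
by the length of $p_1$, which lies in $\{0,\dots,j-1\}$. Thus
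\[
0\le n\tau_j-m_j\le j\sum_c\sum_{i=0}^jW_i(c)\,W_{j-i}(c^{-1}).
\]
The exponent in \eqref{eq:ratio} is therefore at most
$\sum_c\gamma(c)\gamma(c^{-1})=X$ in absolute value.
\end{proof}

\subsection{Revealing the edges}

\begin{lem}\label{lem:X}
We have $\E\,e^{6X}\le n^C$, and consequently $\E X\le C\log n$.
\end{lem}

\begin{proof}
Reveal $\Gamma$ one edge at a time, by choosing an unmatched half-edge and
exposing its partner. In the covering model, treat the edges of $\Omega$ one
after another. Given the past, the partner is uniform among $m$ candidates. In
the covering model $m$ runs through $n,n-1,\dots,1$ for each edge of $\Omega$.
In the configuration model it runs through $dn-1,dn-3,\dots,1$.

Consider one step, and let $Y$ be the contribution to $X$ of the cycles it
completes. Let $q(u,v)=\sum\gamma(P)^2$, summing over the paths from $u$ to $v$
in the graph revealed before this step. By Claim \ref{claim:gamma}, $q$ is a
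symmetric non-negative matrix with row sums at most $\kappa^2$. So the matrix
$q^2$ has row sums at most $\kappa^4$.

Suppose the chosen half-edge is at $u$ and the new edge $e$ leads to $u'$. Each
new cycle has the form $P_1e^{\pm1}P_2$, where the old paths $P_1,P_2$ join its
root to the two ends of $e$. Claim \ref{claim:gamma} gives
\[
Y\le2\gamma(e)^2\sum_vq(v,u)\,q(u',v)\le2\kappa^2\,(q^2)(u,u').
\]
Each vertex $u'$ carries at most $|H|$ candidates. So the \emph{sum} of the
values of $Y$ over all $m$ candidates is at most $b=2|H|\kappa^6$. In
particular $0\le Y\le b$, and the conditional mean of $Y$ is at most $b/m$. By
convexity, the conditional mean of $e^{6Y}$ is at most $1+e^{6b}/m$.
Multiplying over all steps,
\[
\E\,e^{6X}\le\exp\Big(e^{6b}\sum_{\text{steps}}\frac1m\Big)\le n^C .
\]
The bound on $\E X$ follows by convexity as well.
\end{proof}

\section{Counting Short Closed Walks}\label{sec:walks}

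We now prove Proposition \ref{prop:walks}, following the classification of
walks in \cite{BS87,Fri03}. We have $\tr A_\Gamma^{\,t}=\sum_PW_t(P)$, summing
over the closed paths of length at most $t$ in $\Gamma$. The trivial paths
contribute $n\tau_t$. Any other closed path traces a connected subgraph with at
least as many edges as vertices. When the two numbers are equal the subgraph is
unicyclic, and
\[
P=Sc^mS^{-1},
\]
where $m\ge1$, $c$ is a cycle, and $S$ is a simple path which meets $c$ only at
its last vertex. This leaves three cases. We shall use that $j\le t$ prescribed
edges are all present with probability at most $(n-t)^{-j}$, and at most
$(d(n-t))^{-j}$ in the configuration model.

\paragraph{More edges than vertices.}
A path of this kind with $i<t$ vertices is specified by its vertex set, its
length, and a sequence of at most $2t$ half-edges at these vertices. The
expected number of such paths is therefore at most
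\[
\sum_{i<t}(n|V|)^i\cdot t\,(t|H|)^{2t}\cdot(n-t)^{-i-1}
\le\frac{(Ct)^{2t+2}}{n}=o(1),
\]
since $t\le\sqrt{\log n}$. Each contributes at most $\rho^t\le r^t$.

\paragraph{Proper powers: $m\ge2$.}
By Claim \ref{claim:gamma},
\[
W_t(P)\le r^t\gamma(P)\le r^t\gamma(S)^2\gamma(c)^2\gamma(c^{m-2})
\le\kappa\,r^t\gamma(S)^2\gamma(c)^2 .
\]
Summing over $S$, $c$ and $m\le t$ gives at most $\kappa^3t\,r^tX$. By Lemma
\ref{lem:X}, the mean of this is at most $Ct\log n\cdot r^t$.

\paragraph{A single turn: $m=1$.}
We show that the expected contribution is at most
$(1-t/n)^{-t}\tr A_\Omega^{\,t}$. This equals $\tr A_\Omega^{\,t}+o(r^t)$,
because $(1-t/n)^{-t}=1+O(t^2/n)$ and
$r^{-t}\tr A_\Omega^{\,t}\le C^t=n^{o(1)}$. Note that $P$ has $j=|S|+|c|$
distinct vertices and as many distinct edges.

In the covering model, fix the projection $Q$ of $P$, a closed path in
$\Omega$. Cyclic reduction of $Q$ recovers $|S|$ and $|c|$, and hence $j$. Each
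vertex of $P$ lies in a prescribed fiber, so there are at most $n^j$ candidates
for $P$. The expected number present is at most $(1-t/n)^{-t}$. Now sum over
$Q$, using $W_t(P)=W_t(Q)$ and $\sum_QW_t(Q)\le\tr A_\Omega^{\,t}$.

In the configuration model, fix the length $\ell$ of $P$ and $s=|S|$, so that
$j=\ell-s$. There are at most $n^j$ choices for the vertices. At each of them
the half-edges can be chosen in $d(d-1)$ ways, except that when $s\ge1$ there
are $d$ choices at the first vertex and $d(d-1)(d-2)$ at the root of $c$. So
the expected number of these paths of length $\ell$ is at most $(1-t/n)^{-t}$
times
\[
(d-1)^\ell+\sum_{s\ge1}(d-2)(d-1)^{\ell-s-1}=d(d-1)^{\ell-1}.
\]
This is the number of paths of length $\ell$ from the root of $T$. As $W_t$
depends only on the length, and its sum over all paths from the root is
$d^t=\tr A_\Omega^{\,t}$, the required bound follows.

\medskip
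Adding the three cases proves Proposition \ref{prop:walks}.\qed

\section{Completing the Proof}\label{sec:complete}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
By concavity of the logarithm and Proposition \ref{prop:second},
\[
\E\int\log|R|^2\,d\nu_t\le\log\int\E|R|^2\,d\nu_t\le C\log n .
\]
Take expectations in Claim \ref{claim:jensen} and apply Proposition
\ref{prop:walks}.
\end{proof}

Given $\varepsilon>0$, take $r=\rho+\varepsilon/2$, and let $t$ be the largest
even integer not exceeding $\sqrt{\log n}$. In both models, Markov's inequality
gives
\begin{equation}\label{eq:final}
\mathbb{P}\big[\lambda\ge\rho+\varepsilon\big]
\le C(\log n)^{3/2}\Big(\frac{\rho+\varepsilon/2}{\rho+\varepsilon}\Big)^t
\xrightarrow[n\to\infty]{}0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
In the configuration model $\lambda=\lambda(\Gamma)$, and $\rho=2\sqrt{d-1}$ by
Kesten's theorem \cite{Kes59}. For fixed $d$, the probability that $\Gamma$ is
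simple tends to $e^{-(d^2-1)/4}>0$, and conditioned on this event $\Gamma$ is a
uniform simple $d$-regular graph on $[n]$ \cite{BC78,Bol80}. So the probability
in \eqref{eq:final} still tends to zero after conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:covering}]
For the adjacency operator, apply \eqref{eq:final} to the covering model with
all weights equal to $1$. For the Markov operator, give an edge between $u$ and
$v$ the weight $(\deg u\cdot\deg v)^{-1/2}$. On each of $\Omega$, $\Gamma$ and
$T$, multiplication by $\sqrt{\deg}$ conjugates the Markov operator to this
weighted adjacency operator. Hence $\lambda=\lambda_M(\Gamma)$ and
$\rho=\rho_M(\Omega)$, and \eqref{eq:final} applies again.
\end{proof}

\section{Open Questions}

\begin{itemize}
\item Section \ref{sub:matching} uses that the edge weights are scalars. Is
there a version of Lemma \ref{lem:diagonal} for matrix weights which leads to
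an equally short proof of the strong convergence theorem of \cite{BC19}?
\item We kept $r$ fixed, and the constant in Lemma \ref{lem:X} grows very
quickly as $r$ approaches $\rho$. How small can $r-\rho$ be, as a function of
$n$, before the second moment of $R$ ceases to be polynomially bounded?
\end{itemize}

\end{document}
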